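# Regression in random design and the limits of empirical wavelet coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

In regression with a known random design, wavelet block thresholding uses the data only through empirical coefficients weighted by the inverse of the design density. We bound from below the $\mathbb L^p$ risk of every estimator computed from these coefficients, over Besov balls $B^s_{\pi,r}$ with $s>1/\pi$. Assume that the wavelet is smooth, and that the density is bounded below and smooth on some subinterval. If only the first $cn/\ln n$ coefficients are used, with $c$ small, then the usual rates cannot be improved, however small the noise is, and even if there is none. The order $n/\ln n$ is sharp: for a density also bounded above and any positive noise level, $C_\eta n/\ln n$ coefficients give the rates associated with $n^{1-\eta}$ observations at the true noise level. For the Haar basis the lower bound is false.

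**Key Words:** Minimax lower bound, regression with random design, empirical wavelet coefficients, small noise, Besov spaces.

**AMS subject classification:** Primary: 62G08; Secondary: 62C20.

## 1 Motivation

Consider $n$ independent observations from the model

$$Y_i=f(X_i)+\sigma z_i,\qquad i=1,\dots,n. \tag{1.1}$$

The $X_i$ have a known density $g\ge c_*>0$ on $[0,1]$. The $z_i$ are standard Gaussian and independent of the design, $\sigma\ge0$, and $\|f\|_\infty\le C_*$. The wavelet coefficients of $f$ have the unbiased estimators

$$\hat\alpha_{j,k}=\frac1n\sum_{i=1}^n\frac{Y_i}{g(X_i)}\phi_{j,k}(X_i),\qquad \hat\beta_{j,k}=\frac1n\sum_{i=1}^n\frac{Y_i}{g(X_i)}\psi_{j,k}(X_i). \tag{1.2}$$

Chesneau (2006, 2007) takes $\sigma=1$ and thresholds these quantities by blocks, up to a level $j_2$ with $2^{j_2}\asymp\sqrt{n/\ln n}$. His BlockShrink estimator attains the minimax $\mathbb L^p$ rates over many Besov balls, with a constant depending on $C_*$.

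One would like the risk to be governed by the size $\sigma$ of the noise and not by the size $C_*$ of the signal. The difference can be large. For $s$-smooth functions and $\sigma=0$, the sample allows an error of order $n^{-s}$ instead of $n^{-s/(2s+1)}$; see Kohler and Krzyżak (2013) and Krieg et al. (2022). DeVore et al. (2025) describe the passage between these rates for observations on a grid.

It is well known that the variance of averages such as (1.2) involves $\sigma^2+f^2$; see Jones et al. (1994) for kernel estimators. This limits particular procedures, but it does not show that information has been lost. The additional fluctuation comes from the design, and a nonlinear rule might identify and remove it. We shall see that this does happen for the Haar basis.

The present paper shows that it cannot happen for smooth wavelets until the number of coefficients reaches the order $n/\ln n$, and that it does happen from that order on. To our knowledge, no earlier lower bound covers all functions of (1.2) at small noise. The classical bounds concern the full sample, and are smaller by a power of $n$ when $\sigma$ is polynomially small.

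Section 2 introduces the bases and the class of procedures. Section 3 contains the results and their proofs.

## 2 Methodology

We write $|\cdot|$ for the Euclidean norm, $e_k$ for the coordinate vectors and $\mathcal L(Z)$ for the law of $Z$. The positive constants $c,C$ may change from line to line.

### 2.1 Wavelet bases and Besov spaces

Let $\phi,\psi$ be Daubechies wavelets supported in $[1-N,N]$, $N\ge3$, and of class $C^M$ for an integer $M\ge1$. We use their adaptation to $[0,1]$ by Cohen et al. (1993). Away from the endpoints, $\phi_{j,k}(x)=2^{j/2}\phi(2^jx-k)$, and likewise for $\psi$. Two classical properties are needed.

**(W1)** We have $\sum_k\phi(t-k)=1$, and every polynomial of degree at most $2$ is a linear combination of the $\phi(\cdot-k)$.

**(W2)** The functions $\phi(\cdot-k)$, $|k|<N$, are linearly independent on $[0,1]$, and the other translates vanish there (Lemarié and Malgouyres (1991)).

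Throughout, $1\le p<\infty$, $1\le\pi,r\le\infty$ and $1/\pi<s<M$. The ball $B^s_{\pi,r}(R)$ consists of the continuous functions whose wavelet coefficients satisfy

$$\|f\|_B=\Big\|\Big(2^{j(s+1/2-1/\pi)}\|\beta_{j,\cdot}\|_{\ell_\pi}\Big)_j\Big\|_{\ell_r}\le R,$$

where the coarsest scaling coefficients count as one level. Put $s'=s-(1/\pi-1/p)_+$. We use two standard estimates.

**(B1)** Let $h$ be a sum of $K$ functions of class $C^M$, supported in distinct intervals $2^{-j}[l-N,l+N]$, $l\in2N\mathbb Z$. If their $i$-th derivatives are bounded by $b2^{ij}$ for $0\le i\le M$, then $\|h\|_B\le Cb\,2^{j(s-1/\pi)}K^{1/\pi}$.

**(B2)** If $I$ runs over the dyadic intervals of length $2^{-j}$, then

$$\Big(2^{-j}\sum_I\inf_{\deg P<M}\sup_I|f-P|^p\Big)^{1/p}\le C\|f\|_B2^{-js'}.$$

For (B2) with $p=\pi$, level $l$ of the expansion of $f$ contributes at most $C\|f\|_B2^{(l-j)M-ls}$ if $l\le j$, and $C\|f\|_B2^{-j/\pi-l(s-1/\pi)}$ if $l>j$. The other values of $p$ follow by comparison of norms.

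### 2.2 Procedures based on the empirical coefficients

**Definition 2.1.** *A procedure of resolution $J$ is a measurable function of $(\hat\alpha_{J,k})_{0\le k<2^J}$. It may depend on $n,g,\sigma$ and on the parameters of the class*

$$\mathcal F=\{f\in B^s_{\pi,r}(R):\ \|f\|_\infty\le C_*\}.$$

*We set*

$$\mathcal R_n(J,\sigma)=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E_f^n\|\tilde f-f\|_p^p,$$

*where the infimum is over the procedures of resolution $J$.*

All coefficients (1.2) with $j<J$ are linear combinations of the $\hat\alpha_{J,k}$. Hence $\mathcal R_n(J,\sigma)$ is nonincreasing in $J$. BlockShrink has resolution $j_2+1$, whatever its blocks and thresholds.

## 3 Minimax results over Besov balls

As in Chesneau (2006), let

$$\alpha_1=\frac s{2s+1},\qquad \alpha_2=\frac{s-1/\pi+1/p}{2(s-1/\pi)+1},\qquad \epsilon=\pi s+\frac{\pi-p}2 .$$

**Theorem 3.1** (Lower bound at every noise level)**.** *Assume that $g\ge c_*$ and that $g$ is of class $C^M$ on some subinterval of $[0,1]$. There are constants $c,\Lambda>0$, depending only on $g$, the basis and $p,s,\pi,r$, with the following property. Let $0<C_*\le R$. For $n$ large enough, for every $\sigma\in[0,C_*]$ and every $J$ with $2^J\le n/(\Lambda\ln n)$,*

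$$\mathcal R_n(J,\sigma)\ge\begin{cases}cR^p\Big(\dfrac{C_*^2}{R^2n}\Big)^{\alpha_1p},&\text{if }\epsilon>0,\\[3mm] cR^p\Big(\dfrac{C_*^2\ln n}{R^2n}\Big)^{\alpha_2p},&\text{if }\epsilon\le0.\end{cases}$$

The next two results show that neither the restriction on $J$ nor the smoothness of the wavelet can be dropped.

**Theorem 3.2** (Sharpness of the order $n/\ln n$)**.** *Assume that $c_*\le g\le c^*<\infty$, and put $\alpha=\min(\alpha_1,\alpha_2)$. For every $\eta\in(0,1)$ there are $\gamma,C>0$ such that, for $n$ large enough, for every $\sigma\in(0,C_*]$ and every $J$ with $2^J\ge\gamma n/\ln n$,*

$$\mathcal R_n(J,\sigma)\le C\Big(\frac{\sigma^2}{n^{1-\eta}}\Big)^{\alpha p}+Cn^{-(1-\eta)s'p}.$$

**Theorem 3.3** (The Haar basis)**.** *Let $g=1$, $\sigma=0$ and $2^J\le n$, and compute (1.2) in the Haar basis. Some procedure of resolution $J$ satisfies*

$$\mathbb E_f^n\|\tilde f-f\|_\infty^p\le C\big(2^{-2J}n\ln n\big)^p$$

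*for all $1$-Lipschitz functions $f$ with $\|f\|_\infty\le1$.*

These results call for several comments.

1. Let $1\le C_*\le R$, $p>1$ and $s>1/2+1/\pi$. For $\sigma=1$, Chesneau (2006, Theorem 3.1) bounds the risk of BlockShrink by $Cn^{-\alpha_1p}$ if $\pi\ge p$, and by $C(\ln n/n)^{\alpha_2p}$ if $\epsilon<0$. His proof uses only moment and deviation bounds for norms of the coefficient errors. These bounds persist for $\sigma\in[0,1]$, since the error is then a convex combination of the errors produced by the noises $(z_i)$ and $(-z_i)$.

   So, in these two zones and under the assumptions of Theorem 3.1, **BlockShrink is rate optimal among all procedures with $2^J\le n/(\Lambda\ln n)$, uniformly in $\sigma\in[0,1]$.** In the remaining zones it is optimal among them up to a logarithmic factor.

2. In the original model $\sigma=1$, Theorem 3.1 forces a factor $C_*^{2\alpha p}$ in the risk when $1\le C_*\le R$. No choice of blocks, thresholds or shrinkage rule removes it. Since $s'>\alpha$, Theorem 3.2 shows that the loss is a power of $n$ when $\sigma$ is polynomially small.

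3. Let $G$ be the distribution function of the design. The warped coefficients of Kerkyacharian and Picard (2004) are the coefficients (1.2) for the uniform design $G(X_i)$. Theorem 3.1 therefore applies to them over $\{f:f\circ G^{-1}\in\mathcal F\}$, without any smoothness of $g$.

4. With $2^J\asymp n^{4/5}$, Theorem 3.3 gives an error of order $n^{-3/5}\ln n$. This is smaller than every rate in Theorem 3.1.

5. The constants $1/\Lambda$ and $\gamma$ do not match. We do not determine the exact exponent of the risk inside the window $2^J\asymp n/\ln n$.

### 3.1 Proofs

**Preliminary remarks.** Put $m=2^J$, $\lambda=n/m$ and $\Phi(x)=(m^{-1/2}\phi_{J,k}(x))_k$. *Cell $k$* is the interval $[k/m,(k+1)/m)$. We often use the following fact.

**(P)** The probability of an event for a sample of size $n$ is at most $e\sqrt n$ times its probability for a sample whose size is Poisson with mean $n$.

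When $\sigma=0$ and $g/f$ lies in the span of the $\phi_{J,k}$, the coefficients satisfy an exact linear relation depending on $f$. Their laws can thus be mutually singular, and Kullback–Leibler bounds are not directly available. We show instead that, once continuous noise is supplied in one direction, the design generates independent noise in every coordinate of the region considered.

Three lemmas are needed. The first combines the splitting method of Nummelin (1978) with the extraction of a Bernoulli part, as in McDonald (1979). Index $\mathbb R^{2N-1}$ by $|k|<N$, and let $\mathbb H$ be the subspace of vectors with zero sum. For $u$ near $(1,\dots,1)$ and $t\in[0,1]$, set

$$\Phi^u(t)=\frac{(u_k\phi(t-k))_{|k|<N}}{\sum_{|k|<N}u_k\phi(t-k)}.$$

The coordinates of $\Phi^u(t)$ add up to one.

**Lemma 3.1.** *For each $A>0$ there are $\delta,c_0\in(0,1)$ such that the following holds. Let $\max_k|u_k-1|\le\delta$ and $0\le\sigma_1\le2$. Let*

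$$Z=\sum_i(1+\sigma_1w_i)\Phi^u(t_i),$$

*where $(t_i,w_i)$ is a Poisson process of unit intensity on $[0,1]\times[-1,1]$. For every $d\in\mathbb H$ with $|d|\le A$ and every $\theta\in[0,1]$, there is a random vector $Z'$ such that*

$$\mathcal L(Z)\ge c_0\,\mathcal L(Z'+Ud+Ve_0).$$

*Here $Z',U,V$ are independent, $U$ is uniform on $[0,1]$ and $V$ is Bernoulli with parameter $\theta$.*

*Proof.* If the process has $\ell$ points, then

$$Z=\Gamma+\Big(\ell+\sigma_1\sum_iw_i\Big)e_0,\qquad \Gamma=\sum_{i\le\ell}(1+\sigma_1w_i)(\Phi^u(t_i)-e_0)\in\mathbb H .$$

The vectors $(\phi'(t-k))_k$, $0<t<1$, span $\mathbb H$. Indeed, if $a$ is orthogonal to all of them, then $\sum a_k\phi(\cdot-k)$ is constant on $[0,1]$, so $a$ is constant by (W1) and (W2).

Take $\ell=\dim\mathbb H$, and choose points at which these derivatives form a basis. Apply the implicit function theorem there, with $u$ and the $\sigma_1w_i$ as parameters. For $\delta$ small, it shows that, given marks $w_i\in[-\delta,\delta]$, the law of $\Gamma$ dominates a fixed multiple of Lebesgue measure on a fixed ball of $\mathbb H$.

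Adding independent groups of points makes the radius as large as we wish. One further point only translates $\Gamma$ by a bounded vector. So there are $\ell_0\ge2$ and a ball $\mathcal B\subset\mathbb H$ of radius $A+1$ on which the same domination holds for both $\ell=\ell_0$ and $\ell=\ell_0+1$.

For these two values, the law of $\sum w_i$, restricted to the event $\max|w_i|\le\delta$, has a density bounded below on $[-\delta,\delta]$. Therefore

$$\mathcal L(Z)\ge c\sum_{v=0}^1\mathcal L\big(\Gamma_0+(\ell_0+v+\sigma_1w)e_0\big),$$

with $\Gamma_0$ and $w$ independent and uniform on $\mathcal B$ and $[-\delta,\delta]$.

Let $\Gamma_1$ be uniform on the unit ball concentric with $\mathcal B$. Then $\Gamma_1+Ud$ has a uniformly bounded density supported in $\mathcal B$, so $\mathcal L(\Gamma_0)\ge c\mathcal L(\Gamma_1+Ud)$. Take $Z'=\Gamma_1+(\ell_0+\sigma_1w)e_0$. □

For $L\ge4$, let $\rho_L$ be the density of a sum of $L$ independent uniform variables on $[0,1]$. The numbers $\rho_L(i)$, $i\in\mathbb Z$, add up to one: they are the normalized Eulerian numbers. Their generating polynomial has only real zeros. They are therefore the probabilities of a sum of $L$ independent Bernoulli variables, with parameters $\theta_1,\dots,\theta_L\in[0,1]$; see Pitman (1997).

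The second lemma passes continuous noise from one direction to the next. It is a compactly supported analogue of the lattice smoothing of Micciancio and Regev (2007).

**Lemma 3.2.** *Let $\zeta,\xi,\zeta'$ have density $\rho_L$, let $\mathbb P(\nu=i)=\rho_L(i)$ for $i\in\mathbb Z$, and let these variables be independent. For any vectors $v,v'$, the total variation distance between*

$$\zeta v+\xi(v'-v)+\nu v'\qquad\text{and}\qquad\zeta v+\xi(v'-v)+\zeta'v'$$

*is at most $4(0.96)^{L-2}$.*

*Proof.* For a Borel set $E$, put

$$F(y)=\mathbb P\big(\zeta v+\xi(v'-v)+yv'\in E\big)=\iint 1_E\big(av+b(v'-v)\big)\rho_L(a-y)\rho_L(b-y)\,da\,db .$$

Let $q=L-2$. For $i\le q$, the function $\rho_L^{(i)}$ is an $i$-th difference of $\rho_{L-i}$, so $\|\rho_L^{(i)}\|_1\le2^i$. Leibniz's rule gives $\|F^{(i)}\|_\infty\le4^i$, and then $\|(\rho_LF)^{(q)}\|_1\le6^q$. By Poisson summation and $q$ integrations by parts,

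$$\Big|\sum_i\rho_L(i)F(i)-\int\rho_LF\Big|\le\sum_{k\ne0}\frac{6^q}{(6.28|k|)^q}\le4(0.96)^q.\qquad\square$$

**Lemma 3.3.** *Let $\zeta$ have at most $m\le L!$ independent coordinates with density $\rho_L$. If $\max_k|\Delta_k|\le1/(2L)$, then for every Borel set $E$,*

$$\mathbb P(\zeta+\Delta\in E)\le3e^{C|\Delta|^2/L}\,\mathbb P(\zeta\in E)^{1/2}+m2^{L+1}/L!,$$

*where $C$ is universal.*

*Proof.* By Brunn's theorem on sections of convex bodies, $\rho_L^{1/(L-1)}$ is concave on $[0,L]$. So, for $y\in[1,L-1]$,

$$\rho_L(y-\Delta_k)/\rho_L(y)\le(1+|\Delta_k|)^{L-1}\le2.$$

The Fisher information of $\rho_3$ is finite. By the inequality of Stam (1959), that of $\rho_L$ is at most $C/L$. Hence

$$\int\Big(\sqrt{\rho_L(y-\Delta_k)}-\sqrt{\rho_L(y)}\Big)^2dy\le C\Delta_k^2/L .$$

We have $x^2\le2x-1+6(\sqrt x-1)^2$ on $[0,2]$, and $\int_1^{L-1}\rho_L=1-2/L!$. It follows that

$$\int_1^{L-1}\frac{\rho_L(y-\Delta_k)^2}{\rho_L(y)}\,dy\le1+\frac2{L!}+\frac{C\Delta_k^2}L .$$

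Apply the Cauchy–Schwarz inequality on the part of $E$ where all coordinates lie in $[1,L-1]$. For the remaining part, note that $\mathbb P(\zeta_k+\Delta_k\notin[1,L-1])\le2\,\mathbb P(\zeta_k\le2)\le2^{L+1}/L!$. □

**Proof of Theorem 3.1.** Dividing the responses by $C_*$, we may assume that $C_*=1\le R$ and $\sigma\le1$. By monotonicity in $J$, we may assume that

$$\Lambda\ln n\le\lambda<2\Lambda\ln n .$$

The constants $c,C$ below do not depend on $\Lambda$, $R$ or $\sigma$.

• **The hypotheses.** Let $I_0\subset(0,1)$ be a closed interval on which $g$ is $C^M$. Let $0\le\chi\le1$ be smooth, supported in $I_0$, and equal to one on an interval $I_1$. Let $I_2$ be the middle third of $I_1$. Fix $a>0$ such that the Besov norm and the supremum norm of $a\chi g$ are at most $1/4$.

Take integers $K\ge1$ and $j$ with $2^j\le n/(\ln n)^7$, so that $j<J$ for large $n$. Let $\mathcal I_j$ be the set of $l\in2N\mathbb Z$ with $2^{-j}[l-N,l+N]\subset I_2$. For $\omega\in\{0,1\}^{\mathcal I_j}$, set

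$$u(x)=1+b\sum_{l\in\mathcal I_j}\omega_l\psi(2^jx-l),\qquad f_u=\frac{a\chi g}u,\qquad b^2=\frac{2^j\ln n}{nK}. \tag{3.1}$$

Thus $b\le(\ln n)^{-3}$. Placing the wavelets in the denominator is what will make Lemma 3.1 applicable. Call $u,u'$ *neighbours* if their sequences $\omega$ differ in at most $K$ places.

For $n$ large, $\|f_u\|_\infty\le1/2$ and $|f_u-f_{u'}|\ge c|u-u'|$. By (B1),

$$\|f_u\|_B\le\tfrac14+Cb\,2^{j(s-1/\pi)}\Big(\sum_l\omega_l\Big)^{1/\pi}. \tag{3.2}$$

We add to $f_u$ a tiny random function that imitates noise. This device is familiar from variance estimation; see Wang et al. (2008) and Aronow and Lopatto (2026). Let $\vartheta$ be smooth and supported in $(-1,1)$, with $\sum_l\vartheta^2(\cdot-l)=1$. With independent standard Gaussian variables $\gamma_l$, put

$$h(x)=\tau\chi(x)\sum_{l=0}^{n^3}\gamma_l\,\vartheta(n^3x-l),\qquad\tau=n^{-3M-1}.$$

Replace $h$ by $0$ if $\max|\gamma_l|>\sqrt n$. Then $\|h\|_\infty\le n^{-3}$ and $\|h\|_B\le C\|h\|_{C^M}\le Cn^{-1/2}$.

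A procedure of resolution $J$ is a function of

$$S=\sum_{i=1}^n\frac{Y_i}{a\,g(X_i)}\Phi(X_i).$$

Let $\bar P_u$ be the law of $S$ when the regression function is $f_u+h$, averaged over $h$. The following proposition is proved after the present argument.

**Proposition 3.1.** *There are constants $D,\Lambda>0$ and probability measures $Q_{u'}$ such that, for $n$ large enough, for all neighbours $u,u'$ and all Borel sets $E$,*

$$\bar P_u(E)\le\tfrac14+n^DQ_{u'}(E)^{1/4}.$$

Consider at least $n^{4D+1}$ neighbours of a single $u'$, and any test between them. Its acceptance regions are disjoint. By Jensen's inequality, its average probability of success is at most

$$\tfrac14+n^{-1/4}\le\tfrac12. \tag{3.3}$$

• **The case $\epsilon>0$.** Take $K=\lceil12(4D+1)\ln n\rceil$, so that $b^2\asymp2^j/n$. Take $2^j\asymp(R^2n)^{1/(2s+1)}$, with a constant small enough for (3.2) to be at most $R/2$.

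The Varshamov–Gilbert bound (Tsybakov (2009, Lemma 2.9)) gives at least $2^{K/8}\ge n^{4D+1}$ words of $\{0,1\}^K$ at mutual Hamming distance at least $K/8$. Form at least $c2^j/K$ disjoint groups of $K$ indices in $\mathcal I_j$. Draw an independent uniform word for each group, and put $\omega_l=0$ elsewhere.

Fix one group and the words of the others. The remaining hypotheses are neighbours of the function obtained by setting this group to zero. On the union of the intervals of the group, the $p$-th powers of their mutual $\mathbb L^p$ distances are at least $cb^pK2^{-j}$. Applying (3.3) to the minimum distance test shows that the Bayes risk on this union is at least $cb^pK2^{-j}$. Summing over the groups, we get

$$\max_u\bar{\mathbb E}_u\|\tilde f-f_u\|_p^p\ge cb^p\ge cR^p(R^2n)^{-\alpha_1p}.$$

• **The case $\epsilon\le0$.** Take $K=\lceil(2s+2)(4D+2)\rceil$, and use all sequences with exactly $K$ ones. Take $2^j\asymp(R^2n/\ln n)^{1/(2(s-1/\pi)+1)}$, again so that (3.2) is at most $R/2$. Since $s>1/\pi$, this level is admissible for large $n$.

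These hypotheses are neighbours of $u'=1$. There are at least $n^{4D+1}$ of them, because $\mathcal I_j$ has at least $n^{1/(2s+2)}$ elements. Their mutual $\mathbb L^p$ distances are at least $cb2^{-j/p}$. By (3.3),

$$\max_u\bar{\mathbb E}_u\|\tilde f-f_u\|_p^p\ge cb^p2^{-j}\ge cR^p\Big(\frac{\ln n}{R^2n}\Big)^{\alpha_2p}.$$

In both cases $f_u+h\in\mathcal F$, and

$$\|\tilde f-f_u-h\|_p^p\ge2^{1-p}\|\tilde f-f_u\|_p^p-n^{-3p}.$$

The last term is negligible, and the theorem follows. □

***Proof of Proposition 3.1.*** Let $\mathcal K=\{k_0,\dots,k_1\}$ index the cells contained in $I_1$. Put $L=\lfloor c_2\lambda\rfloor$, where $c_2$ is fixed in the third step.

• **Reduction to a positive noise level.** Since $g$ is bounded on $I_0$, the design points in $I_0$ are more than $2n^{-3}$ apart with probability $1-O(1/n)$. Given such a design, the values $h(X_i)$ before truncation are independent centered Gaussian variables with variances $\tau^2\chi^2(X_i)$.

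So $\bar P_u$ is within $o(1)$ in total variation of the law $P_u^*$ of $S$ in the model

$$Y_i=f_u(X_i)+\big(\sigma^2+\tau^2\chi^2(X_i)\big)^{1/2}z_i. \tag{3.4}$$

On $I_1$, the noise level of this model is a constant $\sigma_1\in[\tau,2]$.

• **Continuous noise in one direction.** Let $\Pi_1,\Pi_2$ be Poisson samples of pairs $(X,z)$, each of mean size $(n-1)/2$. Let $S(\Pi,u)$ be the sum $S$ computed from $\Pi$, with the responses (3.4). Let $x_0$ follow the design law conditioned on cell $k_0$, and let $\zeta_*$ have density $\rho_L$. Take these four objects independent, and set

$$T(u,u')=(\zeta_*-L/2)\Phi(x_0)+S(\Pi_1,u)+S(\Pi_2,u'),\qquad Q_{u'}=\mathcal L(T(u',u')).$$

With probability at least $1-e^{-c\lambda}$, some observation in (3.4) has $X_i$ in cell $k_0$ and $|z_i|\le1$. By exchangeability, we may suppose that $i=n$, at the cost of a factor $n$.

Given $X_n$ in that cell, the law of $Y_n/(ag(X_n))$ restricted to $|z_n|\le1$ has a density at most $C/\tau$, supported in a fixed bounded interval. By the local limit theorem, $\zeta_*-L/2$ has density at least $c/\sqrt L$ on this interval. Applying (P) to the other $n-1$ observations, we obtain

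$$P_u^*(E)\le e^{-c\lambda}+n^{3M+4}\,\mathbb P(T(u,u)\in E). \tag{3.5}$$

• **Propagation of the noise.** Since $j<J$, we can write $u(x)=\sum_ku_k\phi(mx-k)$. Here $|u_k-1|\le Cb$, and $u_k=1$ for $|k-k_0|<N$. Let $D_u$ be the diagonal matrix with entries $u_k$.

We claim that, given $x_0$, there is a random vector $W$ such that

$$D_u\big[(\zeta_*-L/2)\Phi(x_0)+S(\Pi_1,u)\big]\quad\text{and}\quad W+\sum_{k\in\mathcal K}\zeta_ke_k \tag{3.6}$$

are within $\delta_n=Cme^{-c\lambda}$ in total variation. The $\zeta_k$ are independent, have density $\rho_L$, and are independent of $W$.

Put $v_{k_0-1}=\Phi(x_0)=D_u\Phi(x_0)$. For $k\in\mathcal K$, put $v_k=e_k$ and $d_k=v_k-v_{k-1}$. Each $d_k$ is bounded, has zero sum, and is supported on the indices $l$ with $|l-k|<N$. Let $c_0$ be given by Lemma 3.1, with $A$ a uniform bound for the $|d_k|$.

A point $(X,z)$ in cell $k$ contributes $(1+\sigma_1w)\Phi^u(t)$ to $D_uS(\Pi_1,u)$, with indices shifted by $k$, where

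$$t=mX-k,\qquad w=\frac{z\,u(X)}{a\,g(X)}.$$

The intensity of the points $(t,w)$ is at least $c_1\lambda$ on $[0,1]\times[-1,1]$, for a constant $c_1>0$. The contribution of the cell is therefore the sum of $\lfloor c_1\lambda\rfloor$ independent copies of the vector $Z$ of Lemma 3.1, and of an independent remainder. Set $c_2=c_0c_1/4$.

Prepare independent variables $U_{k,i}$ and $V_{k,i}$, $i\le L$, where $U_{k,i}$ is uniform on $[0,1]$ and $V_{k,i}$ is Bernoulli with parameter $\theta_i$. Generate the copies of $Z$ in cell $k$ one at a time, each after tossing a coin with probability $c_0$ of heads. If $i-1<L$ heads have occurred so far, use Lemma 3.1 with $d=d_k$ and $\theta=\theta_i$:

- on heads, output $Z'+U_{k,i}d_k+V_{k,i}e_k$, with a fresh $Z'$;
- on tails, draw from the normalized residual measure.

After $L$ heads, draw directly from $\mathcal L(Z)$. Each output has the law of $Z$ conditionally on the past, so the joint law is correct.

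By Chernoff's bound, all cells obtain $L$ heads except with probability $me^{-c\lambda}$. Outside this event, the left vector in (3.6) equals

$$W_0+\zeta_*v_{k_0-1}+\sum_{k\in\mathcal K}\big[\xi_k(v_k-v_{k-1})+\nu_kv_k\big],\qquad \xi_k=\sum_iU_{k,i},\quad\nu_k=\sum_iV_{k,i}.$$

Here $W_0$ collects all the other terms. It is independent of $\zeta_*$ and of the prepared variables.

Lemma 3.2, applied to $\zeta_*,\xi_{k_0},\nu_{k_0}$, replaces $\nu_{k_0}$ by a continuous variable $\zeta_{k_0}$. Applied next to $\zeta_{k_0},\xi_{k_0+1},\nu_{k_0+1}$, it replaces $\nu_{k_0+1}$, and so on up to $k_1$. At each step the other terms are independent of the three variables involved. The total error is at most $4m(0.96)^{L-2}$, which proves (3.6).

• **Changing $u$ in one half of the sample at a time.** We have $D_uT(u,u)=D_uT(u,u')+\Delta$, where

$$\Delta=D_u\sum_{(X,z)\in\Pi_2}\Big(\frac1{u(X)}-\frac1{u'(X)}\Big)\Phi(X).$$

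This vector is supported in $\mathcal K$. Since $u,u'$ are neighbours, it has at most $CKm2^{-j}$ nonzero coordinates.

Except with probability $me^{-c\lambda}$, each cell of $\mathcal K$ contains at most $C\lambda$ points of $\Pi_2$. In that case $|\Delta_k|\le C\lambda b\le1/(2L)$ for large $n$. By (3.1), we also have

$$\frac{|\Delta|^2}L\le Cnb^2K2^{-j}=C\ln n .$$

Condition on $x_0$ and $\Pi_2$, and use (3.6) for both $D_uT(u,u)$ and $D_uT(u,u')$. Apply Lemma 3.3 given $W$, and then Jensen's inequality. After adjusting the constants in $\delta_n$, this gives

$$\mathbb P(T(u,u)\in E)\le n^C\big[\mathbb P(T(u,u')\in E)+\delta_n\big]^{1/2}.$$

Now condition on $x_0$ and $\Pi_1$, and use (3.6) for $\Pi_2$ and $u'$. In the same way,

$$\mathbb P(T(u,u')\in E)\le n^C\big[Q_{u'}(E)+\delta_n\big]^{1/2}.$$

Together with (3.5), these inequalities yield

$$\bar P_u(E)\le o(1)+n^D\big[Q_{u'}(E)+\delta_n\big]^{1/4},$$

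where $D$ does not depend on $\Lambda$. Since $\delta_n\le Cn^{1-c\Lambda}$, we can choose $\Lambda$ so that $n^D\delta_n^{1/4}\to0$. □

**Proof of Theorem 3.2.** Take $\gamma=4(8N+1)c^*/\eta$. By monotonicity, we may assume that $\gamma n/\ln n\le m<2\gamma n/\ln n$. Here we put $y_i=Y_i/g(X_i)$ and $S=\sum_iy_i\Phi(X_i)$.

• **Recovery of the isolated observations.** Since $\sigma>0$, almost surely $S_l=0$ exactly when $\Phi_l(X_i)=0$ for all $i$.

Let $k$ be an index at distance more than $6N$ from $0$ and $m$, such that $S_l=0$ for $N<|l-k|\le3N$. Let $\mathcal C$ be the set of observations that contribute to some $S_l$ with $|l-k|\le N$. By the length of the supports, they contribute to no other coordinate. So (W1) lets us compute from $S$ the moments

$$\mu_q=\sum_{i\in\mathcal C}y_iX_i^q,\qquad q=0,1,2.$$

They satisfy

$$\mu_0\mu_2-\mu_1^2=\sum_{i<i'\text{ in }\mathcal C}y_iy_{i'}(X_i-X_{i'})^2.$$

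Almost surely, $\mathcal C$ is a singleton exactly when this quantity vanishes and $\mu_0\ne0$. We then recover $X_i=\mu_1/\mu_0$ and $Y_i=\mu_0g(X_i)$.

The set of recovered indices is almost surely a function of the design alone. It includes any observation that is the only one in an interior window of $8N+1$ cells and lies in its middle cell. For a Poisson sample, disjoint windows have this property independently, each with probability at least

$$c_*\lambda e^{-(8N+1)c^*\lambda}\ge n^{-\eta/4}.$$

Take $2^j\asymp n^{1-\eta/2}$, and divide each dyadic interval of length $2^{-j}$ into $2M$ equal parts. Each part contains at least $cn^{\eta/2}/\ln n$ disjoint interior windows. By (P), all parts contain a recovered point, except with a probability smaller than any power of $n$. On the exceptional event we put $\tilde f=0$.

• **Estimation.** In each dyadic interval, keep the leftmost recovered point of every second part, and interpolate these $M$ responses by a polynomial of degree less than $M$. The Lagrange polynomials are uniformly bounded. Given the design, the interpolant is thus $f+e+\sigma\xi$, with two properties:

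- $\|e\|_p\le C2^{-js'}$, by (B2);
- $\xi$ is centered Gaussian, and its wavelet coefficients have variances at most $C2^{-j}$.

Soft threshold the wavelet coefficients of the interpolant at $t=C_1\sigma(2^{-j}\ln n)^{1/2}$ on the levels $l\le j$. Discard the other levels, and clip the resulting function to $[-C_*,C_*]$.

For $C_1$ large, all the retained coefficients of $\sigma\xi$ are at most $t$ in absolute value, except with probability $n^{-sp}$. The error on $\beta_{l,k}$ is then at most $|\langle e,\psi_{l,k}\rangle|+\min(|\beta_{l,k}|,2t)$. Summing over the levels, we get

$$\|\tilde f-f\|_p\le C\ln n\,\Big(2^{-js'}+\max_lA_l\Big),\qquad A_l=2^{l(1/2-1/p)}\big\|\min(|\beta_{l,\cdot}|,t)\big\|_{\ell_p}.$$

We always have $A_l\le C\min(2^{l/2}t,2^{-ls'})$. If $\pi<p$, we also have $A_l\le Ct^{1-\pi/p}2^{-l\epsilon/p}$. Split the levels at $2^{l(s+1/2)}=1/t$ if $\epsilon\ge0$, and at $2^{l(s+1/2-1/\pi)}=1/t$ if $\epsilon<0$. This gives $A_l\le Ct^{2\alpha}$. The spare factor $n^{\eta/2}$ in $2^j$ absorbs the logarithms. □

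**Proof of Theorem 3.3.** The coefficients give the sums $S_k$ of the $f(X_i)$ over each cell. Let $n_k$ be the unobserved number of points in cell $k$.

Let $P$ be a Poisson variable with mean $\lambda$, and put

$$\ell=\lfloor\lambda\rfloor,\qquad q=\mathbb P(P<\ell)+\tfrac12\mathbb P(P=\ell),\qquad w=\lceil C_1\lambda\ln n\rceil.$$

If $w>m$, the estimator $0$ suffices. Otherwise, partition $[0,1]$ into intervals $I$, each made of between $w$ and $2w$ cells.

We have $\mathbb P(P=\ell)\ge c\lambda^{-1/2}$. For $C_1$ large, Hoeffding's inequality and (P) show that, except with probability $Cn^{-p}$, the empirical $q$-quantile of the $n_k$ equals $\ell$ in every $I$.

On $I$, define $\tilde f$ as the empirical $q$-quantile of the $|S_k|/\ell$, multiplied by the sign of the sum of the $S_k$ over $I$, and clipped to $[-1,1]$. By continuity of $f$,

$$n_k\min_I|f|\le|S_k|\le n_k\max_I|f|.$$

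Outside the exceptional event, $|\tilde f|$ therefore lies between $\min_I|f|$ and $\max_I|f|$. The sign is correct unless $f$ vanishes somewhere on $I$, and in that case $|f|\le2w/m$ on $I$. Hence

$$\|\tilde f-f\|_\infty\le\frac{4w}m\le\frac{Cn\ln n}{m^2}.$$

The exceptional event contributes at most $Cn^{-p}$ to the risk, which is within the stated bound because $m\le n$. □
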